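# Conformal calibration of a fixed score on a randomly oriented square grid has worst-case coverage loss $n^{-5/12+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Coverage; Fourier restriction; Jackknife; Prediction interval; Systematic sampling

## Abstract

Conformal prediction intervals for forest maps are often calibrated on systematic samples, although their guarantees assume independent plots. We determine how much coverage can be lost when an arbitrary population in a square region is sampled by a square grid of about $n$ plots. For the jackknife $k$-nearest neighbor procedure with an unrestricted number of features, the coverage can be arbitrarily close to zero, even if the position and orientation of the grid are random. Our main result concerns a conformity score that is fixed before such a grid is drawn. At any fixed target level, its worst-case coverage loss is $n^{-5/12+o(1)}$. The upper bound follows from a Fourier restriction estimate for the circles through lattice points, and the matching population is built from three resonant circular waves. Without the random orientation, a fixed score can lose about half of the target coverage. If the spacing is also randomized within a factor of two, its loss is $O(n^{-3/4}\log n)$.

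## 1. Introduction

A forest attribute map is more useful when each location carries a prediction interval with known coverage. Kuronen et al. (2025) constructed such intervals by combining the $k$-nearest neighbor ($k$-NN) method with jackknife conformal prediction. Extending a theorem of Barber et al. (2021), they proved that any conformity score based on the $k$ nearest neighbors satisfies

$$P\big(Y_{n+1}\in\hat C(X_{n+1})\big)\ge 1-\alpha-2\sqrt{k/n} \tag{1}$$

when the $n$ plots and the target are independent and identically distributed.

Forest inventories, including the one they used, place their plots systematically. Kuronen et al. (2025) noted that well-separated plots are customarily regarded as nearly independent, and they left a rigorous treatment of the design to future work. This raises the question of how far Eq. (1) can be extended to systematic samples without assumptions on the forest.

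Conformal prediction has been adapted to several other designs. Wieczorek (2023) treated unequal probability, stratified and cluster sampling of a fixed population. The hierarchical methods of Dunn et al. (2023) need several independently sampled groups, whereas a systematic sample is a single group. Mao et al. (2024) used independent locations or local regularity of the field. Simulated coverages for spatially balanced designs are reported in GeoUniCP (2026). We are not aware of an earlier worst-case coverage rate for a single random grid.

Sums over random grids have a longer history. Kendall (1948) used Fourier series to compute the variance of the number of grid points in a convex set, and Brandolini et al. (2015) bounded higher moments. Kolountzakis and Wolff (1999) and Kovrijkine (2001) studied sums of general functions over rotated lattices. Marginal coverage is governed by a different quantity, the bias of a sample quantile, which involves level sets of arbitrary shape.

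This paper makes three contributions. First, we show that the jackknife $k$-NN procedure has no dimension-free guarantee on a grid of fixed spacing. Second, for a score fixed in advance and a randomly shifted and oriented grid, we show that the worst-case loss is $n^{-5/12+o(1)}$. Thus the rate $n^{-1/2}$ of Eq. (1) fails even when the score ignores the neighbors. Third, we show that random spacing brings the loss of a fixed score below $n^{-1/2}$.

## 2. Population and sampling designs

The study region is $W=[-R,R)^2$, where $R$ is a positive integer, and $n=4R^2$. Each location $x\in W$ has a feature vector and a response $y(x)$. These are arbitrary nonrandom Borel functions of $x$. The plots are the points in $W$ of the grid

$$\Lambda=\{\zeta\, O_\theta(v+u):v\in\mathbb Z^2\}, \tag{2}$$

where $O_\theta$ is the rotation by $\theta$ and the shift $u$ is uniform on $[0,1)^2$. We compare three designs:

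- **Design I (random position):** $\theta=0$ and $\zeta=1$.
- **Design II (random orientation):** $\theta$ is uniform on $[0,2\pi)$ and $\zeta=1$.
- **Design III (random spacing):** $\theta$ is uniform on $[0,2\pi)$ and $\zeta$ is uniform on $[1,2]$.

The target location $X$ is uniform on $W$, and $u,\theta,\zeta,X$ are independent. The number of plots, $N$, has mean $n$ in Designs I and II and mean $n/2$ in Design III.

## 3. Methods

Fix $\alpha\in(0,1)$ and write $p=1-\alpha$. Given a score for each plot, let $\hat q$ be the $\lceil p(N+1)\rceil$th smallest score, with $\hat q=\infty$ if this rank exceeds $N$. The prediction set $\hat C(X)$ consists of the responses whose score is at most $\hat q$.

### 3.1. Jackknife conformal $k$-NN prediction

Each plot is scored using its $k$ nearest other plots, and the target is scored using its $k$ nearest plots. Distances are Euclidean in the feature space. We allow the three score types of Kuronen et al. (2025): the absolute residual from the neighbors' mean, this residual divided by a positive heuristic uncertainty, and the quantile regression score formed from the neighbors' sample quantiles.

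### 3.2. Conformal prediction with a fixed score

Suppose instead that the model is trained on data independent of $\Lambda$, such as an independently drawn grid. Conditionally on those data, the score of the true response at $x$ is a fixed Borel function $s:W\to\mathbb R$. The marginal coverage is

$$\operatorname{cov}(s)=P\big(s(X)\le\hat q\big). \tag{3}$$

Every nonnegative $s$ is the absolute residual of any given predictor for a suitable response. We therefore take the worst case over all $s$.

## 4. Results

### 4.1. The jackknife

Consider Design I or II. Fix $k$, and let $R$ be sufficiently large in terms of $k$ and $\alpha$. For every $\varepsilon>0$ there is a population, with feature dimension depending on $R$ and $\varepsilon$, for which all the procedures of Section 3.1 satisfy

$$P\big(y(X)\in\hat C(X)\big)\le\varepsilon. \tag{4}$$

The example, given in Appendix A, uses the fact that distances between plots take only special values.

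### 4.2. Fixed score and random position

In Design I, if $\lceil p(n+1)\rceil\le n$, then

$$\min_s\operatorname{cov}(s)=\frac{\lceil p(n+1)\rceil}{2n}. \tag{5}$$

A nominal 90% interval can thus have about 45% coverage for any large sample. The elementary proof is also in Appendix A.

### 4.3. Fixed score and random orientation

Our main result consists of two bounds for Design II. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $R$ and every fixed score $s$,

$$\operatorname{cov}(s)\ge 1-\alpha-C_\varepsilon\, n^{-5/12+\varepsilon}. \tag{6}$$

Conversely, there is a constant $c_\alpha>0$ such that, for all sufficiently large $R$, some fixed score $s$ satisfies

$$\operatorname{cov}(s)\le 1-\alpha-c_\alpha\, n^{-5/12}. \tag{7}$$

The proofs are in Appendices B and C. The variance of grid sums alone gives only the exponent $3/8$ in our argument. To reach $5/12$, we also bound how strongly the sampling error can concentrate on a small part of the region.

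In outline, the example behind Eq. (7) works as follows. Put $\delta=R^{-1/3}$. With probability of order $\delta$, the grid is oriented within angle $\delta$ of the axes. Two waves in the population then move the quantile level of $\hat q$ by order $\delta$. The scores in that range lie in a narrow strip, where a third wave causes a sampling error of order $R^{-1/2}$. The phases are chosen so that these effects do not average out, and the loss has order $\delta R^{-1/2}\asymp n^{-5/12}$.

### 4.4. Fixed score and random spacing

In Design III, there is a constant $C$ such that every fixed score satisfies

$$\operatorname{cov}(s)\ge 1-\alpha-Cn^{-3/4}\log n. \tag{8}$$

Appendix B proves slightly more than Eqs. (6) and (8). The same error terms bound the overcoverage when $s(X)$ has a continuous distribution. Moreover, $W$ may be any Borel forest mask occupying at least a fixed fraction of the square, with constants depending on that fraction.

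## 5. Discussion

Separation between plots does not by itself justify Eq. (1). A distribution-free guarantee can nevertheless be obtained from a single grid, provided that the grid is randomly oriented and the model is trained independently of it. Splitting one grid into training and calibration sets does not meet this requirement, because both sets share $u$ and $\theta$.

Our examples are deliberately adversarial. They limit what can be proved without assumptions, and they do not suggest that the coverages observed by Kuronen et al. (2025) are wrong. We treated single point plots rather than clusters, and we did not compute the constants. It remains open whether the factor $n^\varepsilon$ in Eq. (6) can be replaced by a power of $\log n$, and whether Eq. (8) is sharp.

## Appendix A. Proofs of Eqs. (4) and (5)

For Eq. (4), let $y=0$ on the western half of $W$ and $y=1$ on the eastern half. Take $R$ so large that each half always contains more than $k$ plots and $\lceil p(N+1)\rceil\le N$. Divide $W$ into cells of side $1/j$, with $j\ge2$, so that distinct plots lie in distinct cells. Call two cells *linked* if they contain points whose distance equals $|v|$ for some $v\in\mathbb Z^2$.

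Give each cell a unit feature vector, with the following inner products between distinct cells:

- $\kappa$ if they have the same response and are linked;
- $0$ if they have different responses;
- $-\kappa$ otherwise.

Such vectors exist for small $\kappa>0$, because the Gram matrix is then diagonally dominant.

Any two plots lie in linked cells, so the $k$ neighbors of a plot all share its response. Hence all jackknife scores vanish and $\hat q=0$. If the cell of $X$ is linked to no cell containing a plot, all $k$ neighbors of $X$ have the opposite response, and $\hat C(X)=\{1-y(X)\}$. Otherwise, the distance from $X$ to some plot is within $3/j$ of one of the finitely many numbers $|v|\le3R$. This has probability $O_R(1/j)$, and Eq. (4) follows by taking $j$ large.

For Eq. (5), put $r=\lceil p(n+1)\rceil$ and note that $N=n$. We can generate $X$ as a uniformly chosen plot of an independent grid, whose threshold we call $\hat q'$. By symmetry, $\hat q'\le\hat q$ with probability at least $1/2$. On that event at least $r$ plots of the second grid are covered, so $\operatorname{cov}(s)\ge r/(2n)$. For equality, let $s(x)$ be the fractional part of $x_1$ on $r$ of the unit lattice squares, and let $s=2$ elsewhere. Then $\hat q=u_1$ and $\operatorname{cov}(s)=r/(2n)$.

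## Appendix B. Proofs of Eqs. (6) and (8)

Here $W$ is any Borel subset of $[-R,R)^2$ with area $|W|\asymp R^2$, and we may assume that $R$ is large. We work in Design II until Section B.6.

We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ if $a\le C_\varepsilon R^\varepsilon b$ for every $\varepsilon>0$. Let $e(t)=e^{2\pi it}$, $\hat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$ and $\omega_\phi=(\cos\phi,\sin\phi)$. Let $\sigma_\rho$ be the uniform probability measure on the circle $|\xi|=\rho$.

For bounded Borel $f$ vanishing outside $W$, define

$$Df=\sum_{x\in\Lambda}f(x)-\int f .$$

As in Kendall (1948), its Fourier series in $u$ is $\sum_{m\ne0}\hat f(O_\theta m)e(m\cdot u)$. Thus $EDf=0$. If $D_Sf$ denotes the part of the series with $m\in S$, then

$$E|D_Sf|^2=\sum_{m\in S}\int|\hat f|^2\,d\sigma_{|m|}. \tag{9}$$

The main step is to show that, for every event $A$ determined by $(\theta,u)$ and every Borel set $B\subset W$,

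$$\big|E[1_A\,D1_B]\big|\lessapprox R^{1/6}P(A)^{1/3}|B|^{2/3}+R^{5/12}P(A)^{1/2}|B|^{1/2}. \tag{10}$$

We use two classical facts. A positive integer $j$ has $O_\varepsilon(j^\varepsilon)$ divisors and $O_\varepsilon(j^\varepsilon)$ representations as a sum of two squares (Hardy and Wright, 2008). The disc of radius $t\ge1$ about the origin contains $\pi t^2+O(t^{2/3})$ lattice points (Sierpiński, 1906). Consequently,

$$\#\{m:t\le|m|\le t+h\}\lesssim
\begin{cases}C_\varepsilon\,(1+h(t+h))(2+t+h)^\varepsilon,& t,h\ge0,\\ th+t^{2/3},& t\ge1\ge h\ge0.\end{cases} \tag{11}$$

### B.1. Mean square estimates

A disc of radius $h$ has $\sigma_\rho$-measure $O(h/\rho)$. Hence, for all $L,\rho>0$ and $\eta\in\mathbb R^2$,

$$\int(1+L|\xi-\eta|)^{-10}\,d\sigma_\rho(\xi)\lesssim (L\rho)^{-1}\big(1+L\big|\rho-|\eta|\big|\big)^{-8}. \tag{12}$$

Suppose that $f$ is supported in a disc of radius $L\ge1$. Writing $f$ as its product with a smooth cutoff and using the Cauchy–Schwarz inequality gives $|\hat f|^2\lesssim|\hat f|^2*L^2(1+L|\cdot|)^{-10}$. Insert this in Eq. (9), apply Eq. (12), and group the radii into intervals of length $1/L$. This yields

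$$E|D_Sf|^2\lesssim\|f\|_2^2\,\sup_{t\ge1}\frac Lt\,\#\{m\in S:t\le|m|<t+1/L\}. \tag{13}$$

Let $M$ range over the powers of two in $[1,R^{1/2}]$. Write $D_M$ for the part of $D$ with $M\le|m|<2M$. The remainder $D_\infty$ has only frequencies $|m|>R^{1/2}$. Eqs. (11) and (13), with $L=2R$, give

$$E|Df|^2\lesssim R\|f\|_2^2,\qquad E|D_\infty f|^2\lesssim R^{5/6}\|f\|_2^2,\qquad E|D_Mf|^2\lessapprox\frac RM\|f\|_2^2. \tag{14}$$

For functions whose support has small area, we need the further bound

$$E|D_Mf|^2\lessapprox\|f\|_2^2+\|f\|_1^2. \tag{15}$$

To prove it, fix a smooth radial function $0\le a\le1$ that equals one on $1\le|\xi|\le2$ and is supported in $1/2<|\xi|<4$. The left side of Eq. (15) is at most the nonnegative quadratic form

$$\sum_m a(m/M)\int|\hat f|^2d\sigma_{|m|}=\iint f(x)\overline{f(x')}\,\mathcal K(x-x')\,dx\,dx'.$$

By Poisson summation and Eq. (12),

$$|\mathcal K(x)|=\Big|M^2\sum_{v\in\mathbb Z^2}\int\hat a(M(z-v))\,d\sigma_{|x|}(z)\Big|
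\lesssim\frac M{|x|}\sum_v\big(1+M\big||x|-|v|\big|\big)^{-8}.$$

Let $M\le|x|\le3R$ and $j\ge1$. By Eq. (11), the number of $v$ with $\big||x|-|v|\big|\le j/M$ is $\lessapprox j^3|x|/M$. Thus $|\mathcal K(x)|\lessapprox1$ in this range.

Now split $f=\sum_Qf_Q$ over a tiling by squares of side $M$. Pairs of squares that do not touch contribute $\lessapprox\|f\|_1^2$ in total. By Eq. (13) with $L=M$, the form evaluated at $f_Q$ is $\lessapprox\|f_Q\|_2^2$. By the Cauchy–Schwarz inequality, equal or touching squares therefore contribute $\lessapprox\|f\|_2^2$. This proves Eq. (15).

### B.2. The dual function

Fix $A$ and $M$, and put $g_m(\theta)=\int_{[0,1)^2}1_A(\theta,u)e(-m\cdot u)\,du$. Let $\rho$ range over the values of $|m|$ in $[M,2M)$. There are at most $3M^2$ such radii, and their gaps exceed $1/(4M)$. For an arc $\tau$ of angles, define

$$\gamma_\rho(\phi)=\frac1{2\pi}\sum_{|m|=\rho}g_m(\phi-\arg m),\qquad
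w_{\rho,\tau}(x)=\int_\tau\gamma_\rho(\phi)\,e(\rho\,x\cdot\omega_\phi)\,d\phi,$$

$$w_\tau=\sum_\rho w_{\rho,\tau},\qquad H(\tau)=\sum_\rho\int_\tau|\gamma_\rho|^2 .$$

Write $w$ for $w_\tau$ when $\tau$ is the full circle. Then $E[1_AD_Mf]=\int fw$.

Each radius carries $\lessapprox1$ lattice points, and $|g_m|\le1$. Bessel's inequality and the Cauchy–Schwarz inequality give

$$H(\tau)\lessapprox\min\{P(A),M^2|\tau|\},\qquad |w_\tau|^2\le3M^2|\tau|H(\tau). \tag{16}$$

Also, $|\int fw_\tau|^2\lesssim H(\tau)E|D_Mf|^2$ by Eq. (9). By duality, Eqs. (14) and (15) imply

$$\int_W|w|^2\lessapprox\frac RMP(A),\qquad \int_B|w_\tau|^2\lessapprox H(\tau)\quad\text{if }B\subset W,\ |B|\le1. \tag{17}$$

### B.3. Two separated arcs

Fix an integer $K\ge3$, on which the constants in this section may depend. Let $\tau,\tau'$ be arcs of length $\beta$, at distance at least $\beta$, inside a common arc of length $K\beta\le\pi/2$. For $\lambda>0$, put

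$$B=\{x\in W:|w_\tau(x)|\ge\lambda,\ |w_{\tau'}(x)|\ge\lambda\}.$$

We claim that

$$|B|\lessapprox H(\tau)\,(\lambda^{-2}+M\lambda^{-4}). \tag{18}$$

We start from the bilinear argument of Fefferman (1970) and Zygmund (1974). The map $(\phi,\phi')\mapsto\rho\omega_\phi+\rho'\omega_{\phi'}$ is injective on $\tau\times\tau'$, and its Jacobian is $\rho\rho'|\sin(\phi-\phi')|\gtrsim M^2\beta$. By Plancherel's theorem, for every $z\in\mathbb R^2$,

$$\sum_{\rho,\rho'}\int_{\mathbb R^2}|w_{\rho,\tau}(x)\,w_{\rho',\tau'}(x+z)|^2\,dx\lesssim\frac{H(\tau)H(\tau')}{M^2\beta}. \tag{19}$$

It remains to control the interaction between different radii.

**Case 1: $\beta\le1/M$.** Fix $\xi$ and put $t=|\xi|$. If $\xi$ lies in the Fourier support of $w_{\rho,\tau}w_{\rho',\tau'}$, then $M\le t\le4M$ and $\rho+\rho'=t+O(M\beta^2)$. We count the pairs $(\rho,\rho')$ with this property.

The integers $d=\rho^2-\rho'^2$ and $j=\rho^2+\rho'^2$ determine the pair. They satisfy $|d|\le3M^2$ and

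$$2j=(\rho+\rho')^2+\frac{d^2}{(\rho+\rho')^2}=t^2+\frac{d^2}{t^2}+O(M^2\beta^2).$$

Since $M\beta\le1$, each $d$ allows $O(1)$ values of $j$.

If $d$ and $d'$ both occur, then $d^2-d'^2$ is an integer of size $O(M^4)$ within $O(M^4\beta^2)$ of $t^2\mathbb Z$. There are $O(M^2(1+M^4\beta^2))$ such integers. By the divisor bound, each nonzero one arises from $\lessapprox1$ pairs $(d,d')$, while zero arises from $O(M^2)$ pairs. Taking square roots, the number of possible $d$, and hence of pairs $(\rho,\rho')$, is $\lessapprox M(1+M^2\beta)$.

This bounds the overlap of the Fourier supports. Plancherel's theorem and Eq. (19) now give

$$\lambda^4|B|\le\int|w_\tau w_{\tau'}|^2\lessapprox M(1+M^2\beta)\frac{H(\tau)H(\tau')}{M^2\beta}\lessapprox MH(\tau),$$

where the last step uses $H(\tau')\lessapprox\min\{1,M^2\beta\}$.

**Case 2: $\beta>1/M$.** If $|B|<1$, Eq. (18) follows from Eq. (17). Assume that $|B|\ge1$. We localize as in Bourgain (1991), at scales adapted to $B$.

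Take a square containing $W$ whose side is a power of two in $[2R,4R)$. Consider this square and its dyadic subsquares $Q$ of side $r\ge M$. Call $Q$ *heavy* if $|B\cap Q|\ge1$. Set $b_Q=|B\cap Q|$ if $r=M$, and $b_Q=4$ otherwise. Every point of $B$ lies in a heavy square of side $M$ or in a non-heavy child of a heavy square. Hence

$$|B|\le\sum_{Q\text{ heavy}}b_Q. \tag{20}$$

Fix a Schwartz function $\psi$ with $|\psi|\ge1$ on the unit disc and with $\hat\psi$ supported in $|\xi|<1/8$. Put $\psi_Q(x)=\psi((x-c_Q)/r)$, where $c_Q$ is the center of $Q$. The Fourier transform of $w_{\rho,\tau}\psi_Q$ is supported in the annulus $\big||\xi|-\rho\big|<1/(8r)$. These annuli are disjoint, so the functions $w_{\rho,\tau}\psi_Q$ are orthogonal for different $\rho$. Let $\Omega$ be the union of the annuli.

For a heavy $Q$, choose $B'\subset B\cap Q$ of area one. Put $F=w_\tau\psi_Q$, and let $f=F/|F|$ on $B'$ and $f=0$ elsewhere. Apply Eq. (15) to $f(x)e(-\eta\cdot x)$ and integrate over $|\eta|\le1/r$. A disc of radius $1/r$ centered in $\Omega$ has $\sigma_\rho$-measure $\gtrsim1/(Mr)$ for some $\rho$. By Eq. (9), we obtain

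$$\frac1{Mr}\int_\Omega|\hat f|^2\lessapprox r^{-2},\qquad\text{so}\qquad
\lambda^2\le\Big|\int F\bar f\,\Big|^2\lessapprox\frac Mr\|w_\tau\psi_Q\|_2^2 .$$

The same bound holds for $\tau'$. When $r=M$, we use instead the trivial bound $\lambda^2b_Q\le\|w_{\tau'}\psi_Q\|_2^2$. Thus every heavy square satisfies

$$\lambda^4b_Q\lessapprox(M/r)^2\,\|w_\tau\psi_Q\|_2^2\,\|w_{\tau'}\psi_Q\|_2^2. \tag{21}$$

For the squares of a given side $r$, we have $\sum_Q|\psi_Q(x)\psi_Q(x+z)|^2\lesssim(1+|z|/r)^{-3}$. Orthogonality and Eq. (19) therefore give

$$\sum_Q\|w_\tau\psi_Q\|_2^2\,\|w_{\tau'}\psi_Q\|_2^2\lesssim r^2\,\frac{H(\tau)H(\tau')}{M^2\beta}.$$

There are $O(\log R)$ values of $r$. Eqs. (20) and (21) yield $\lambda^4|B|\lessapprox H(\tau)H(\tau')/\beta\lessapprox MH(\tau)$. This completes the proof of Eq. (18).

### B.4. Proof of Eq. (10)

We use the decomposition of Bourgain and Guth (2011). Divide the circle into four equal arcs. Then repeatedly divide every arc into $K$ equal children, for $J=\lceil3\log_KR\rceil$ generations.

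Suppose that $|w_\tau(x)|\ge\mu$. The children whose functions have modulus below $\mu/(2K)$ at $x$ contribute less than $\mu/2$ in total. Among the other children, either two are non-adjacent, or there are at most two, in which case one has modulus at least $\mu/4$.

Put $\lambda'=4^{-J-1}\lambda/(2K)$. By iteration, $|w(x)|\ge\lambda$ implies one of the following:

- Two non-adjacent children $\tau,\tau'$ of some arc satisfy $|w_\tau(x)|,|w_{\tau'}(x)|\ge\lambda'$.
- An arc $\tau$ of the last generation satisfies $|w_\tau(x)|\ge\lambda'$.

The first alternative is controlled by Eq. (18). In the second, $|\tau|\lesssim R^{-3}$, so Eq. (16) gives $\int_W|w_\tau|^2\lesssim H(\tau)$.

The arcs of one generation are disjoint, so their values of $H$ sum to $\lessapprox P(A)$. Each arc belongs to at most $K$ pairs. Moreover, $4^J\le4R^{3\log4/\log K}$, and $K$ may be any large constant. Therefore

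$$|\{x\in W:|w|\ge\lambda\}|\lessapprox P(A)(\lambda^{-2}+M\lambda^{-4}).$$

By Eq. (17), the same area is also $\lessapprox P(A)(R/M)\lambda^{-2}$. The geometric mean of $M\lambda^{-4}$ and $(R/M)\lambda^{-2}$ is $R^{1/2}\lambda^{-3}$. By Eq. (16), the set is empty unless $\lambda\lessapprox M\le R^{1/2}$, and then $\lambda^{-2}\lessapprox R^{1/2}\lambda^{-3}$ as well. Hence

$$|\{x\in W:|w|\ge\lambda\}|\lessapprox R^{1/2}P(A)\lambda^{-3}.$$

For any Borel $B\subset W$, integrating the minimum of this bound and $|B|$ over $\lambda$ gives

$$|E[1_AD_M1_B]|\le\int_B|w|\lessapprox R^{1/6}P(A)^{1/3}|B|^{2/3}.$$

Sum over the $O(\log R)$ values of $M$, and bound the contribution of $D_\infty$ by Eq. (14) and the Cauchy–Schwarz inequality. This proves Eq. (10).

### B.5. From Eq. (10) to coverage

We first break ties. Define

$$U(x)=P(s(X)<s(x))+P(s(X)=s(x),\,X_1\le x_1).$$

Then $U(X)$ is uniform on $[0,1]$, and $s=F_s^{-1}(U)$ almost everywhere, where $F_s$ is the distribution function of $s(X)$. The grid almost surely avoids any given null set. Thus $\operatorname{cov}(s)\ge\operatorname{cov}(U)$, with equality if $F_s$ is continuous.

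We may therefore assume that $s(X)$ is uniform. Then $\operatorname{cov}(s)=Eq$, where $q=\min\{\hat q,1\}$.

For $0\le t\le1$, let $N_t$ count the plots with $s\le t$, and put $G(t)=|W|^{-1}D(1_{\{s\le t\}}-p1_W)$. Then

$$t-p+G(t)=\frac{N_t-pN}{|W|},\qquad \hat q\le t\iff N_t-pN\ge p. \tag{22}$$

We have $EG(t)=0$, and $EG(t)^2\lesssim1/R$ by Eq. (14). Chebyshev's inequality at $t=p\pm z$ gives $P(|q-p|>z)\lesssim1/(Rz^2)$.

Let $T=\lceil nq\rceil/n$, $T'=T-1/n$ and $p_0=\lfloor np\rfloor/n$. Both $T$ and $T'$ satisfy a tail bound of the form

$$P(|T-p_0|\ge z)\lesssim\min\{1,(Rz^2)^{-1}\}. \tag{23}$$

By Eq. (22), almost surely $T-p+G(T)\ge0$ and $T'-p+G(T')\le1/|W|$. The first inequality also holds when $\hat q=\infty$, because $N_1=N$. Taking expectations,

$$|\operatorname{cov}(s)-p|\le|EG(T)|+|EG(T')|+O(1/n). \tag{24}$$

As in Bahadur (1966), we compare $G(T)$ with $G(p_0)$, which has mean zero. We use the Rademacher–Menshov dyadic decomposition. The binary expansion of $n|T-p_0|$ splits the interval between $p_0$ and $T$ into intervals

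$$I=p_0+\big(i2^j/n,\,(i+1)2^j/n\big],\qquad i\in\mathbb Z,$$

with at most one interval for each $0\le j\le\log_2n$. Let $A_I$ be the event that $I$ is used. Then

$$|EG(T)|\le|W|^{-1}\sum_I\big|E[1_{A_I}D1_{\{s\in I\}}]\big|.$$

Group the intervals by $j$ and by the power of two $z$ for which the endpoint farther from $p_0$ is at a distance in $[z,2z)$. Within a group, the events $A_I$ are disjoint and imply $|T-p_0|\ge z$. The sets $\{s\in I\}$ are disjoint and have total area $O(zR^2)$.

Apply Eqs. (10) and (23), Hölder's inequality, and $\min\{1,a\}\le a^{1/2}$. Each group contributes

$$\lessapprox R^{-2}\Big[R^{1/6}(Rz^2)^{-1/3}(zR^2)^{2/3}+R^{5/12}(Rz^2)^{-1/4}(zR^2)^{1/2}\Big]=2R^{-5/6}.$$

There are $O(\log^2R)$ groups, and the same argument applies to $T'$. Since $n=4R^2$, Eq. (24) proves Eq. (6).

### B.6. Random spacing

In Design III, put $Df=\zeta^2\sum_{x\in\Lambda}f(x)-\int f$. Its Fourier coefficients in $u$ are $\hat f(O_\theta m/\zeta)$ for $m\ne0$. The vector $O_\theta m/\zeta$ has density $O(|m|^{-2})$, supported in $|m|/2\le|\xi|\le|m|$. The sum of these densities is bounded, so $E|Df|^2\lesssim\|f\|_2^2$. This is Nazarov's lattice averaging argument (see Jaming, 2007).

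Now repeat Section B.5. The first identity in Eq. (22) acquires a factor $\zeta^2\in[1,4]$ on the right. The bound in Eq. (23) becomes $\min\{1,(nz^2)^{-1}\}$, and Eq. (10) is replaced by $|E[1_AD1_B]|\lesssim P(A)^{1/2}|B|^{1/2}$. Each group contributes

$$\lesssim(z/n)^{1/2}\min\{1,(nz^2)^{-1/2}\}.$$

These terms sum to $O(n^{-3/4})$ over dyadic $z$. Summing over $j$ proves Eq. (8).

## Appendix C. Proof of Eq. (7)

We keep the Fourier notation of Appendix B. Here $W$ is the full square, $R$ is large, and constants may depend on $\alpha$. By the symmetry of $\mathbb Z^2$, we may take $\theta$ uniform on $[-\pi/4,\pi/4]$. Put

$$\delta=R^{-1/3},\qquad V=[0,R)\times[-\delta R/2,\delta R/2),\qquad |V|=R^{5/3}.$$

### C.1. Three circular waves

Fix a nonzero smooth function $0\le\chi\le1$ supported in $(-1/8,1/8)$. Set

$$\ell_1=0,\qquad\ell_2=3R^{4/3},\qquad\ell_3=2R^{4/3},$$

and let $L_1=R/2$ and $L_\rho=\ell_\rho-R/2$ for $\rho=2,3$. For $\rho=1,2,3$, use polar coordinates $(r,\phi)$ about the point $(-\ell_\rho,0)$ to define

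$$f_\rho=\chi\Big(\frac{r-L_\rho}R\Big)\,\chi\Big(\frac\phi\delta\Big)\,e\Big(\rho r-\frac18\Big).$$

The support of $f_1$ lies in $V$. On the supports of $f_2$ and $f_3$ we have $|x_1+R/2|\le R/8+O(R^{2/3})$ and $|x_2|\le3R/8$, so these supports lie in $W\setminus V$.

Define the phases $\Phi_\rho=\rho(u_1+\ell_\rho\cos\theta)$. Because $2\ell_2=3\ell_3$, they satisfy

$$\Phi_1+\Phi_2=\Phi_3\qquad\text{for all }\theta,u. \tag{25}$$

We claim that, uniformly in $\theta$ and $u$,

$$\int f_\rho=O(R^{-10}),\qquad\sum_{x\in\Lambda}f_\rho(x)=\kappa_\rho(\theta)e(\Phi_\rho)+O(R^{-10}), \tag{26}$$

where

$$\kappa_\rho(\theta)=c_\rho\Big[\chi(\theta/\delta)+O\big(R^{-1/3}(1+|\theta|/\delta)^{-2}\big)\Big] \tag{27}$$

with positive numbers $c_1\asymp R^{3/2}$ and $c_2\asymp c_3\asymp|V|$.

To see this, put $h(x)=e(-\rho x_1)f_\rho(x)$. On its support, $\nabla(r-x_1)=O(\delta)$. The derivatives of order $j\ge1$ of $r$ and $\phi$ are $O(R^{1-j})$ and $O(R^{-j})$, respectively. Hence all derivatives of order $j$ of $h$ are $O_j(\delta^j)$. Integration by parts gives, for every $j$,

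$$|\hat f_\rho(\xi)|\le C_jR^2\big(\delta/|\xi-(\rho,0)|\big)^j.$$

For $|\theta|\le\pi/4$ and $\rho\le3$, every lattice point $m\ne(\rho,0)$ satisfies $|O_\theta m-(\rho,0)|\ge1/10$. Poisson summation therefore gives Eq. (26), with

$$\kappa_\rho(\theta)=\iint\chi\Big(\frac{r-L_\rho}R\Big)\chi\Big(\frac\phi\delta\Big)\,e\Big(\rho r(1-\cos(\phi-\theta))-\frac18\Big)\,r\,d\phi\,dr .$$

Substitute $\phi=\delta z$ and $\theta=\delta z_0$. The angular integral then has the phase $\delta^{-2}(1-\cos\delta(z-z_0))$ and the large parameter $\rho r\delta^2\gtrsim R^{1/3}$.

For $|z_0|\le1$, these phases have uniformly bounded derivatives on bounded intervals, and their second derivatives are close to one. The stationary phase formula (Hörmander, 1990, Theorem 7.7.5) gives

$$\int\chi(\phi/\delta)\,e\big(\rho r(1-\cos(\phi-\theta))-\tfrac18\big)\,d\phi=(\rho r)^{-1/2}\big[\chi(z_0)+O(R^{-1/3})\big].$$

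For $|z_0|>1$, the first derivative of the phase has modulus $\asymp|z_0|$ on the support, and its higher derivatives are bounded. Two integrations by parts bound the same integral by $O(r^{-1/2}R^{-1/2}z_0^{-2})$. This proves Eq. (27), with $c_\rho=\int\chi((r-L_\rho)/R)(r/\rho)^{1/2}dr$.

### C.2. The population

For a small constant $\eta>0$, put $a=\eta\operatorname{Re}(f_2+f_3)$ and $b=-\operatorname{Re}f_1$. Let $S_a$ and $S_b$ be their sums over $\Lambda$, and put $Z=S_a/|V|$. By Eqs. (26) and (27), $|S_b|\lesssim R^{3/2}$. We can also choose $\eta$, depending only on $\alpha$, so that $|a|$ and $|Z|$ never exceed $\min\{p,\alpha\}/2$.

For each location, define a distribution on $[0,1]$ by $F_x(1)=1$ and, for $0\le t<1$,

$$F_x(t)=\begin{cases}p+a(x),&x\in W\setminus V,\\ t+b(x)\,t(1-t),&x\in V.\end{cases}$$

The second expression is nondecreasing because $|b|\le1$.

Divide $W$ into cells of side $1/R$, and attach an independent uniform variable $\xi_c$ to each cell $c$. For $x\in c$, set $s(x)=F_x^{-1}(\xi_c)$. It suffices to prove Eq. (7) on average over these variables, because some realization then satisfies it.

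### C.3. The coverage

Given $\Lambda$, the plot scores are independent. There are $n+O(R)$ plots in $W$ and $|V|+O(R)$ plots in $V$. Let $N_t$ count the plots with $s\le t$. For $0\le t<1$, the difference between $N_t-p(N+1)$ and

$$\Gamma(t)=|V|(t-p+Z)+S_b\,t(1-t)$$

therefore has conditional second moment $O(R^2)$.

For large $R$, we have $\Gamma'\ge|V|/2$ on $[0,1]$ and $\Gamma(0)<0<\Gamma(1)$. The root $t_0$ of $\Gamma$ satisfies

$$t_0=p-Z+O(|S_b|/|V|),\qquad t_0\le1-\alpha/4. \tag{28}$$

By Chebyshev's inequality, the events $\{\hat q\le t\}$ for $0\le t<t_0$ and $\{\hat q>t\}$ for $t_0<t<1$ have conditional probability $\lesssim R^2/(|V||t-t_0|)^2$. Hence

$$E\big|\min\{\hat q,1\}-t_0\big|\lesssim R/|V|,\qquad P(\hat q\ge1)\lesssim R^{-4/3}. \tag{29}$$

The target shares a cell with a plot with probability $O(R^{-2})$. Otherwise, $s(X)$ and $\hat q$ are independent given $X$ and $\Lambda$. By Eq. (26), for $0\le t<1$,

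$$\int_WF_x(t)\,dx=np+|V|(t-p)+O(R^{-10}).$$

Together with Eq. (29), this gives

$$n\big(E\operatorname{cov}(s)-p\big)=|V|\,E(t_0-p)+O(R). \tag{30}$$

From $\Gamma(t_0)=0$ and Eq. (28),

$$|V|(t_0-p)=-S_a-S_b\big[p\alpha+(p-\alpha)Z-Z^2\big]+O(S_b^2/|V|).$$

We average over $u_1$ using Eq. (26). The main term of $S_b$ has the frequencies $\pm1$, and that of $S_a$ has the frequencies $\pm2,\pm3$. Thus $ES_a$, $ES_b$ and $E[S_bZ]$ are $O(1)$. By Eq. (27), $ES_b^2/|V|\lesssim\delta R^3/|V|=R$.

In $S_bZ^2$, only the frequency combinations $\pm(1+2-3)$ survive the averaging, and their phases cancel by Eq. (25). Therefore

$$E[S_bZ^2]=-\frac{\eta^2}{2|V|^2}\,E\operatorname{Re}\big(\kappa_1\kappa_2\overline{\kappa_3}\big)+O(1).$$

Eq. (27) gives

$$E\operatorname{Re}\big(\kappa_1\kappa_2\overline{\kappa_3}\big)=\frac{2\delta}\pi\,c_1c_2c_3\Big[\int\chi^3+O(R^{-1/3})\Big]\asymp R^{7/6}|V|^2 .$$

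Substituting into Eq. (30), we obtain

$$n\big(E\operatorname{cov}(s)-p\big)\le-cR^{7/6}+O(R)$$

for some $c>0$ depending only on $\alpha$. Dividing by $n=4R^2$ proves Eq. (7) for large $R$. Breaking ties as in Section B.5 cannot increase the coverage, so the score can also be taken to have a continuous distribution.
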